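# Following Maps: How Far Apart Landmarks Can Be for Perceptually Challenged Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has learned paths between landmarks must still follow them with its unreliable actions. Suppose that there are $d\ge4$ actions, that each command is executed incorrectly with probability at most $\epsilon$, and that every state is within $r$ steps of a landmark. We ask how large $r$ can be before even a perfect map fails to support efficient travel. For an agent that perceives only landmarks, there is a sharp threshold at
$$r=(1+o(1))\,\log_{d-1}(1/\epsilon)\,\log_2\log(1/\epsilon).$$
Below it, the expected length of a trip is $1+o(1)$ times the distance. Above it, the expected length can be exponential in the distance and, if errors depend on the state, in the size of the environment. For an agent that also knows how to reverse its last action, the threshold is $\Theta(\log^2(1/\epsilon))$. Beyond this point the slowdown can be exponential in $r$.

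## 1 Introduction

Path following is the task of getting from one place to another once a route is known. It is the main reason for learning a map. Basye, Dean, and Kaelbling [Basye *et al.*, 1995] show that an agent with noisy movement can learn nearly shortest paths between landmarks, even when all other states look alike. We ask whether the same agent can follow those paths.

One might expect that it can whenever $r$ is small compared with $1/\epsilon$, since a trip to the next landmark is then usually free of errors. However, an agent that misses a landmark has to recover, and it makes further errors while recovering. A few errors can leave it with nothing better than a search of about $(d-1)^r$ steps. The admissible spacing is therefore set by the probability of becoming thoroughly lost.

We find that this probability is neither polynomial in $\epsilon$ nor exponential in $1/\epsilon$. For an agent that perceives only landmarks, each error can square the number of hypotheses to be tested, so about $\log_2\log(1/\epsilon)$ errors suffice to lose it. For an agent that can retrace its steps, each error can only double the way back, and $\Theta(\log(1/\epsilon))$ errors are needed. In both cases we give a simple recovery procedure. Most of the work lies in showing that no agent does substantially better, whatever its computing power and its knowledge of the environment.

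## 2 Formal Model

An *environment* is a finite connected undirected graph with $n$ states and a set $B=\{1,\dots,d\}$ of actions. Each end of an edge is labelled with an action, and the labels at a state are distinct. An action that labels no edge at a state causes a self-transition. Some states are *landmarks*, which the agent recognizes and identifies without error. The environment has *spacing* $r$ if every state is within distance $r$ of a landmark.

At other states the agent perceives only which actions are self-transitions. An agent with *reverse movement certainty* also perceives, after each step, the label at the near end of the edge just traversed. We call this label the *reversing action*. A self-transition is its own reversing action.

The agent issues commands from $B$. We consider three kinds of error.

- *Arbitrary errors*: given the entire past, the action differs from the command with probability at most $\epsilon$.
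- *Static errors*: in addition, the distribution of the action depends only on the command and the state.
- *Uniform errors*: each incorrect action has probability exactly $\epsilon/(d-1)$.

Our procedures tolerate arbitrary errors. In our lower bounds, the agent knows the environment, its starting landmark, and the error distribution. We may take such an agent to be deterministic by fixing its coin tosses.

Throughout, $d\ge4$ is fixed and $\epsilon$ is sufficiently small. Asymptotic notation refers to $\epsilon\to0$, with constants depending only on $d$. We write
$$\lambda=\ln(1/\epsilon),\qquad r_0=\log_{d-1}(1/\epsilon)\,\log_2\frac{\lambda}{\ln\lambda}.$$

## 3 Previous Results

Landmark environments and reverse movement certainty come from [Basye *et al.*, 1989] and [Basye and Dean, 1989]. As stated in [Basye *et al.*, 1995], paths within a factor $c/(c-2)$ of optimal can be learned in time polynomial in $n$ and exponential in $cr$. This guarantee concerns the length of a path, and leaves open the cost of executing it.

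Lazanas and Latombe [1995] compute guaranteed plans among landmark regions in the plane under bounded control error. Briggs *et al.* [2004] compute expected shortest paths when the detection of landmarks is unreliable. The closest result we know is due to Martinsson and Uitto [2020]. They show that an agent executing fixed instructions on the infinite grid can reach its home in finite expected time if errors are sufficiently rare, but not for all error rates. We know of no earlier threshold for the spacing of landmarks in general graphs.

When errors can be detected locally, backtracking gives constant slowdown, as in noisy search [Feige *et al.*, 1994] and interactive coding [Schulman, 1996]. This happens in our model if the reversing action reveals the action taken, as it does with a compass. In general it does not, and an error can stay hidden for a long time.

Our first procedure sorts hypotheses by their number of errors, an idea familiar from searching with lies [Rivest *et al.*, 1980]. Our lower bounds borrow the ping-pong argument for free products, the paperfolding sequence [Davis and Knuth, 1970], and the subset-sum transform used in Reed–Muller and polar codes [Arıkan, 2009].

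## 4 Theoretical Results

We first reduce travel to recovery. We then treat agents without and with reverse movement certainty.

### 4.1 From Recovery to Travel

In this subsection $1\le r\le\lambda^2$. Let $\ell=\lceil\lambda^3\rceil$. A *hop* is a sequence of at most $\ell$ actions leading from one landmark to another.

**Procedure TRAVEL**

1. From the current landmark, issue the first hop of a shortest chain of hops to the goal.
2. If the agent is not then at a landmark, run a recovery procedure, stopping as soon as any landmark is seen.
3. Unless the agent is at the goal, return to Step 1.

Both of our recovery procedures use random commands as a last resort.

**Lemma 1** *Under arbitrary errors, uniformly random commands reach a landmark from any state in $O((d-1)^r)$ expected steps.*

**Proof.** The distance $j$ to the nearest landmark decreases with probability at least $q=(1-\epsilon)/d$, and never increases by more than one. Put $\xi=(1-q)/q$, $g_j=(1+\xi+\dots+\xi^{r-j})/q$ and $g_{r+1}=0$. Then $qg_j-(1-q)g_{j+1}=1$, so $g_1+\dots+g_j$ falls by at least one per step in expectation. Its maximum is $O(\xi^r)$, which is $O((d-1)^r)$ because $\epsilon r\le1$. ∎

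**Lemma 2** *Let $W$ be the number of steps taken in Step 2, with $W=0$ if no recovery is needed. Suppose that $\mathbb EW=o(1)$, uniformly over all histories preceding a hop. Then* TRAVEL *joins landmarks at distance $\Delta$ in at most $(1+o(1))\Delta$ expected steps.*

**Proof.** Let $\Delta'$ denote distance along chains of hops. Cut a shortest path after every $\ell-2r$ steps, and at each cut insert a round trip to a nearest landmark. This gives $\Delta'\le\Delta\ell/(\ell-2r)=(1+o(1))\Delta$, as in [Basye *et al.*, 1995].

In one iteration, consider the number of steps plus the change in the $\Delta'$-distance to the goal. This sum is zero if the hop has no error, and at most $3(\ell+W)$ otherwise. Its expectation is therefore at most $\beta=3\epsilon\ell^2+3\sup\mathbb EW=o(1)$.

Every iteration takes at least one step. So the number $S$ of steps in the first $j$ iterations satisfies $\mathbb ES\le\Delta'+\beta\,\mathbb ES$. Let $j\to\infty$. ∎

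### 4.2 Landmarks Alone

#### 4.2.1 Structural and Interaction Properties

Here the agent has a complete map but lacks reverse movement certainty. Our procedure uses no observations except landmarks.

#### 4.2.2 Algorithms

Measure time from the start of the failed hop, which ends at time $t_0\le\ell$. A *history* is a sequence of actions, one for each command issued so far. Its *weight* is the number of places where it differs from the commands. It is *consistent* if its path is at no landmark from time $t_0$ onward.

Let $J=2d\ell$, and let $k$ be the largest integer with $J^{2^{k+1}}\le\epsilon^{-1/2}$.

**Procedure ELIMINATE**

1. For $j=1,\dots,k$, carry out the following phase.

   (a) List the consistent histories of weight $j$.

   (b) Take the listed histories in turn. Extend each by the commands issued since the list was made, and issue a shortest sequence leading from its endpoint to a landmark.

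2. Issue uniformly random commands.

#### 4.2.3 Analysis

**Theorem 1** *There is a constant $C$ such that, if $r\le r_0-C\lambda$, then* TRAVEL *with* ELIMINATE *joins landmarks at distance $\Delta$ in at most $(1+o(1))\Delta$ expected steps, under arbitrary errors.*

**Proof.** We claim that after phase $j$ no consistent history has weight at most $j$. For $j=0$ this holds because the hop leads to a landmark. For $j>0$, such a history would have had weight exactly $j$ when the phase began, and no further errors. It would have been listed and led to a landmark.

Let $t_j$ be the time at which phase $j$ is scheduled to end. In a history that is consistent at the start of phase $j$, the $i$th error occurs by time $t_{i-1}$ for every $i\le j$. The list thus has at most $\prod_{i<j}dt_i$ entries, each costing at most $r$ steps. By induction,
$$dt_j\le(1+dr)\prod_{i<j}dt_i\le J^{2^j}.$$

The true history is consistent as long as the procedure runs. So phase $j$ is reached with probability at most $\prod_{i<j}\epsilon t_i\le\epsilon^jJ^{2^j}$. The same bound with $j=k+1$ applies to Step 2. By Lemma 1,
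$$\mathbb EW\le\sum_{j=1}^k\epsilon^jJ^{2^{j+1}}+O\!\left(\epsilon^{k+1}J^{2^{k+1}}(d-1)^r\right).$$
This is $O(\epsilon^{1/2})$ when $r\le k\log_{d-1}(1/\epsilon)$. Since $k=\log_2(\lambda/\ln\lambda)+O(1)$, Lemma 2 completes the proof. ∎

#### 4.2.4 A Matching Lower Bound

We place landmarks so that any sequence of somewhat more than $1/\epsilon$ actions can be made to miss all of them by changing about $\log_2(\lambda/\ln\lambda)$ actions. After that many steps, ordinary errors have dispersed the agent. While it is lost, it drifts away from its goal.

**Parameters.** The following symbols are local to this subsection. Put
$$L=\lceil\lambda^3/\epsilon\rceil,\qquad\rho=\lceil\lambda\rceil,\qquad s_0=1,\qquad s_1=\lceil\sqrt\lambda\,\rceil,$$
and for $j\ge1$ put
$$\beta_j=\lfloor s_j/(10d)\rfloor,\qquad s_{j+1}=s_j\beta_j,\qquad m_j=\beta_1\cdots\beta_j=s_{j+1}/s_1.$$
Let $k$ be least with $s_{k+1}>L$. Since $s_j^2/(20d)\le s_{j+1}\le s_j^2$, we have $k=\log_2(\lambda/\ln\lambda)+O(1)$ and $s_{k+1}\le L^2$. Finally, put
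$$K=4(k+1)^2,\qquad b_j=\lceil m_j/(4k)\rceil,\qquad r_1=\lceil(k+20)\log_{d-1}(1/\epsilon)\rceil,$$
$$u=\lceil\epsilon^{-5}\rceil,\qquad T=\lceil\epsilon^{-k-13}\rceil,\qquad M=2T.$$

**The environments.** Let $F$ be the group generated by $B$ subject only to $a^2=1$ for $a\in B$. We identify $F$ with its Cayley graph, the $d$-regular tree rooted at the identity. Free products of finite groups are residually finite. So $F$ has a finite quotient $\Gamma$ in which no nontrivial element of length at most $L^2$ becomes trivial.

The environment is a connected component of $\Gamma\times Y$, where each action acts on both coordinates. There are two choices of $Y$, each with a large parameter $H$.

- *The tree.* $Y$ is the ball of radius $H$ in $F$, and $y$ has *level* $H-|y|$. Errors are uniform.
- *The line.* $Y=\{0,\dots,H\}$, and $y$ has level $y$. Action 1 adds $(-1)^y$, action 2 subtracts it, and the other actions fix $y$. Errors are static. With probability $\epsilon^3$ there is a *gust*, which takes the downward action. With probability $\epsilon/2$ the action is uniform on $B$. Otherwise the command is obeyed.

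An action that would leave $Y$ fixes $y$ instead. Every action is then an involution, so $F$ acts on the environment.

The landmarks are the states whose first coordinate lies in a set $\Lambda\subseteq\Gamma$, chosen below. There are no self-transitions, so all other states look alike. A state is *interior* if its level is in $[M,H-M]$. For $T+u$ steps from an interior state, we may treat $Y$ as the infinite tree or line.

**Lemma 3** *Let $Y$ be infinite, and fix a starting state and a sequence of commands.*

1. *The product in $F$ of the first $t$ actions takes each value with probability at most $e^{-c\epsilon t}$, where $c>0$ is a constant.*
2. *The expected change of level in $u$ steps is at most $-1$.*

**Proof.** Simple random walk on $F$ has norm $2\sqrt{d-1}/d<1$ on $\ell^2(F)$ [Kesten, 1959]. Obeying a command permutes $F$. So does a gust, since in the line case every element of $F$ has exactly one higher and one lower neighbor. Each step is thus a mixture of permutations and, with weight at least $\epsilon/2$, simple random walk. This proves the first part.

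On the line, the parity of the level changes with a probability that depends only on the command and lies in $[\epsilon/d,1-\epsilon/d]$. Hence $|\mathbb E(-1)^{y_t}|\le(1-2\epsilon/d)^t$. Obeyed commands contribute at most $d/(2\epsilon)$ to the expected change, uniform actions contribute zero, and gusts contribute $-\epsilon^3u$. The total is at most $-1$.

On the tree, we need the second part only at distance more than $u$ from the root, and we assert it only there. Let $P$ consist of the first $u$ edges of the path from the start toward the root, and let $u_0=\lceil\epsilon^{-2}\rceil$. By the first part, the probability of meeting $P$ during $[u_0,u]$, or of ending within $2u_0$ of $P$, is at most
$$(u+1)^2e^{-c\epsilon u_0}+(u+1)d^{2u_0+1}e^{-c\epsilon u}=o(1/u).$$
If neither happens, the level falls by at least $u_0$. ∎

A *subtree* is a finite connected subset of $F$ containing the root. Listing children in breadth-first order shows that at most $2^{ds}$ subtrees have at most $s$ vertices.

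A *detour* of a subtree $U$ is a triple $(p,v,a)$, with $a\in B$, such that $v\in U$ is a child of $p$, $pa$ is a child of $p$, and $va$ is a child of $v$. It represents taking action $a$ instead of moving from $p$ to $v$. Let $O$ consist of $pa$ and its descendants, and let $I$ consist of $va$ and its descendants. Left multiplication by $g=pav^{-1}$ sends $v$ to $pa$ and $va$ to $p$. Therefore
$$g(F\setminus I)=O.\tag{1}$$

**Lemma 4** *A subtree with $s\ge2$ vertices has at least $(s-1)/(5d)$ detours whose vertices $p$ are distinct, whose sets $O$ are pairwise disjoint, and whose sets $I$ are pairwise disjoint.*

**Proof.** Let $U'$ be the set of vertices with a child in $U$, so that $|U'|\ge(s-1)/d$. Let $N_0$ and $N_2$ count the vertices of $U'$ with no child in $U'$ and with at least two children in $U'$, respectively. Then $N_2<N_0$.

If $N_0\ge|U'|/5$, take one detour at each vertex $p$ counted by $N_0$. None of these vertices is an ancestor of another, so the claim follows.

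Otherwise, at least $|U'|-2N_0-2N_2\ge|U'|/5$ vertices $p$ have exactly one child $v$ in $U'$, which itself has exactly one child in $U'$. At most three edges of $U'$ meet $p$ or $v$. Choose $a$ different from their labels, as $d\ge4$ allows. Then $pa$ and $va$ lie outside $U'$ and have their parents in $U'$. Distinct vertices with this property have disjoint sets of descendants. ∎

Let $R$ be the size of a ball of radius $r_1$, and put $\eta=L/R$. Then $\eta\le L\epsilon^{k+20}$ and $\ln(1/\eta)=O(\lambda\ln\lambda)$. We define two kinds of subset of $\Gamma$.

- For $1\le j\le k$, take $x\in\Gamma$, a subtree $U$ with $s_j$ vertices, sets of $\beta_1,\dots,\beta_j$ detours of $U$, and a subtree $V$ with at most $Ks_{j+1}$ vertices. The corresponding *$j$-span* consists of all $xg_1\cdots g_jv$, where $g_i$ comes from the $i$th set of detours and $v\in V$.
- Take either infinite $Y$, a starting state, and $L$ commands. Sort the possible final values of the $\Gamma$-coordinate by decreasing probability. Cut the list into *blocks* of $\lfloor1/(8\eta)\rfloor$ vertices, the last possibly shorter. The distribution depends on the starting $Y$-coordinate only through its parity on the line.

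**Lemma 5** *There is a set $\Lambda$ with fewer than $b_j$ points in each $j$-span and fewer than $L^2$ points in each block. Its points are at least $2\rho+2$ apart, and every vertex of $\Gamma$ is within $r_2=r_1+2\rho+1$ of it.*

**Proof.** Call the $b_j$-subsets of $j$-spans and the $L^2$-subsets of blocks *forbidden*. Give a forbidden set $Z$ the weight $(2\eta)^{|Z|}$. We bound the total weight of the forbidden sets containing a given vertex.

Apart from $x$, the number of ways to specify a $j$-span is at most
$$2^{(k+1)ds_j+dKs_{j+1}}\le2^{8dKks_1b_j}\le\epsilon^{-b_j}.$$
A span has at most $KL^4\le\epsilon^{-5}$ points. This also bounds the number of $x$ for which it contains the given vertex. Since $b_j\ge b_1\to\infty$, spans contribute at most
$$\sum_{j=1}^k\epsilon^{-5}(2\epsilon^{-6}\eta)^{b_j}\le k\epsilon^{-5}\eta^{b_1/2}\le\eta/16.$$
The vertex lies in at most $3d^{2L+1}$ blocks. These contribute at most $3d^{2L+1}4^{-L^2}\le\eta/16$.

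Select vertices independently with probability $\eta$. The bad events are that a forbidden set is entirely selected, or that a ball of radius $r_1$ has no selected vertex. Give each event of the second kind the weight $e^{-L/4}$. Since $Re^{-L/4}\le\eta/8$, the events involving any one vertex have total weight at most $\eta/4$.

The Lovász local lemma [Alon and Spencer, 2016, Lemma 5.1.1] says that all bad events can be avoided if each has probability at most its weight times $\prod(1-w)$. Here $w$ ranges over the weights of the other events sharing a variable with it. For an event involving $s$ vertices, this product is at least $e^{-s\eta/2}$. The condition holds because $\eta^s\le(2\eta)^se^{-s\eta/2}$ and $(1-\eta)^R\le e^{-L/4}e^{-L/2}$.

Take a selection that avoids all bad events. Let $\Lambda$ be a maximal subset of it whose points are at least $2\rho+2$ apart. ∎

Call a vertex of $\Gamma$, or a state with that first coordinate, *remote* if the vertex is more than $\rho$ from $\Lambda$.

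**Lemma 6** *Let $x$ be remote. Any sequence of $L$ actions can be changed in at most $k$ places so that its path from $x$ misses $\Lambda$.*

**Proof.** Let $\gamma_0,\dots,\gamma_L$ be the path of the sequence from the root of $F$. Let $k'\ge0$ be least such that the path has at most $s_{k'+1}$ distinct vertices; thus $k'\le k$. For $j\le k'$, let $U_j$ consist of the first $s_j$ distinct vertices. Let $U_{k'+1}$ consist of all of them.

For each $1\le j\le k'$, take $\beta_j$ of the detours that Lemma 4 provides for $U_j$, all with $p\notin U_{j-1}$. This is possible since $(s_j-1)/(5d)-s_{j-1}\ge\beta_j$. Choose one of them uniformly, independently for each $j$, and mark its data with the subscript $j$.

Replace the action that first enters $v_j$ by $a_j$. These replacements occur in order, because $v_j\in U_j\setminus U_{j-1}$. Put $G_j=g_1\cdots g_j$. After $j$ replacements and before the next, the new path is at $G_j\gamma_t$, with $\gamma_t\in U_{j+1}$.

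Define $V_{k'}=U_{k'+1}$ and
$$V_{j-1}=U_j\cup g_j(V_j\cap I_j).$$
These sets are subtrees, since $g_j(V_j\cap I_j)$ is either empty or a connected set containing $p_j$. By downward induction, the new path lies in
$$V_0\ \cup\ \bigcup_{j=1}^{k'}G_j(V_j\setminus I_j).\tag{2}$$
We exclude three events, each of probability at most $1/4$.

*First, some $V_j$ may have more than $Ks_{j+1}$ vertices.* The set $V_j$ depends only on choices after the $j$th, and the possible sets $I_j$ are disjoint. Hence $\mathbb E|V_{j-1}|\le s_j+\mathbb E|V_j|/\beta_j$, which gives $\mathbb E|V_j|\le(k+1)s_{j+1}$. Markov's inequality and a union bound give probability at most $(k+1)^2/K=1/4$.

*Second, some $O_j$ may meet $I_{j-1}$.* The root of $O_j$ cannot equal, or be an ancestor of, the root of $I_{j-1}$, since then $p_j\in U_{j-1}$. So if the sets meet, then $O_j\subseteq I_{j-1}$. This holds for at most one choice of $I_{j-1}$. The probability is at most $k/\beta_1\le1/4$.

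*Third, neither of these events occurs, but some $xG_j(V_j\setminus I_j)$ meets $\Lambda$.* Fix $j$ and the choices after the $j$th, with $|V_j|\le Ks_{j+1}$. The first $j$ choices have $m_j$ outcomes. Consider those for which $O_i\cap I_{i-1}=\emptyset$ for $2\le i\le j$. By (1), the sets $G_i(F\setminus I_i)=G_{i-1}O_i$ decrease with $i$. Two outcomes that first differ at $i$ have disjoint sets $G_{i-1}O_i$, and hence disjoint sets $G_j(V_j\setminus I_j)$.

The elements of these sets have length at most $(2k+1)L$, so the sets stay disjoint in $\Gamma$. Their translates by $x$ lie in a single $j$-span. Therefore at most $b_j-1<m_j/(4k)$ of the translates meet $\Lambda$. Summing over $j$ gives probability at most $1/4$.

Some choice of detours avoids all three events. For that choice $|V_0|\le Ks_1\le\rho$, so $xV_0$ misses $\Lambda$ as well. Now apply (2). ∎

**Lemma 7** *Start at a remote interior state and issue any fixed sequence of commands. The time $\tau$ to reach a landmark satisfies $\mathbb E\min(\tau,T)\ge\epsilon^{-12}/2$.*

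**Proof.** With probability at least $1/2$ there is no gust in the first $L$ steps; condition on this event. The actions are then independent. Each is wrong with probability at most $\epsilon$, and takes every value with probability at least $\epsilon/(2d)$.

The sequences $w$ with at most $2\epsilon L$ errors have total probability at least $1/2$. Map each to a sequence $w'$ given by Lemma 6, which has at most $3\epsilon L$ errors. Writing $P_t$ for the distribution of the $t$th action,
$$\sum_{w\mapsto w'}\frac{\Pr(w)}{\Pr(w')}\le\Bigl(1+\sum_{t\le L}\frac{1-P_t(w'_t)}{P_t(w'_t)}\Bigr)^k\le(1+2\epsilon L+6dL)^k\le(7dL)^k.$$
Remove the conditioning and put $\pi=\Pr(\tau>L)$. Since $(7d\epsilon L)^k=e^{O(\ln^2\lambda)}$, we obtain $\pi\ge(7dL)^{-k}/4\ge\epsilon^{k+1}$.

Next consider the distribution of the $\Gamma$-coordinate $L$ steps after any given state. Each probability in a block is at most the average probability in the preceding block. By Lemmas 3 and 5, the probability of $\Lambda$ is at most
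$$\zeta=L^2(e^{-c\epsilon L}+16\eta)\le\epsilon^{k+14}.$$
Use this bound unconditionally for times in $(L,2L]$, and conditionally on $\tau>L$ for later times. It gives $\Pr(\tau>T)\ge\pi-L\zeta-T\zeta\pi\ge\pi/2$. ∎

**Theorem 2** *There is a constant $C$ such that, for every sufficiently small $\epsilon$, there is a $\kappa>0$ for which the following hold whenever $r\ge r_0+C\lambda$.*

1. *There are environments with spacing $r$ and uniform errors, containing landmarks at arbitrarily large distance $\Delta$, between which every agent without reverse movement certainty needs $e^{\kappa\Delta}$ expected steps.*
2. *There are environments with spacing $r$, static errors and arbitrarily large $n$, in which every such agent needs $e^{\kappa n}$ expected steps between some two landmarks.*

**Proof.** Our environments have spacing $r_2=r_0+O(\lambda)$. Take a path of length $H$ from level $0$ to level $H$. Let the start and the goal be landmarks nearest to its two ends. Then $|\Delta-H|\le2r_2$, and on the line $H<n\le|\Gamma|(H+1)$. We may assume that the agent reaches the goal almost surely.

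Divide its walk into rounds, beginning at the first remote state. A round lasts until a landmark is seen or $T$ steps have passed, and then continues until the state is remote. Except for its last step, this continuation stays in the tree-like ball of radius $\rho$ around one point of $\Lambda$. Its product in $F$ therefore has length at most $2\rho+1$, which bounds its change of level.

Until it sees a landmark, the agent issues a sequence of commands that is determined at the start of the round. Imagine this sequence continued past $\min(\tau,T)$ to the next multiple of $u$. By Lemma 3, optional stopping, and Lemma 7, a round that starts at an interior state has expected change of level at most
$$-\epsilon^{-12}/(2u)+u+2\rho+1\le-1.$$

Throughout any round, the level stays less than $M-r_2$ from its initial value. Let $\Phi=\exp(\text{level}/M^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, an interior round does not increase $\Phi$ in expectation. A round starting below level $M$ increases $\Phi$ by at most one, and initially $\Phi\le2$.

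To reach the goal, the agent must start a round above level $H-M$. By optional stopping, the expected number of rounds is at least $\exp((H-M)/M^2)-2$. Let $H\to\infty$. ∎

In particular, under static errors and above the threshold, such an agent can need exponential time merely to visit all the landmarks.

### 4.3 Landmarks and Reverse Movement Certainty

#### 4.3.1 Structural and Interaction Properties

We now give the agent reverse movement certainty, as in [Basye *et al.*, 1995]. It always knows an exact route back, although it cannot be sure of executing that route. Our procedure needs the hops between landmarks, but no other part of the map.

#### 4.3.2 Algorithms

Let $k=\lfloor\log_2(1/(\epsilon\ell))\rfloor-1$.

**Procedure RETRACE**

1. Make $k$ passes. In each pass, issue in reverse order all the reversing actions observed since the hop began, including those observed in earlier passes.
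2. Issue uniformly random commands.

#### 4.3.3 Analysis

**Theorem 3** *Fix $\delta>0$. If $r\le(\frac12-\delta)\log_2(1/\epsilon)\log_{d-1}(1/\epsilon)$, then* TRAVEL *with* RETRACE *joins landmarks at distance $\Delta$ in at most $(1+o(1))\Delta$ expected steps, under arbitrary errors.*

**Proof.** A pass without errors ends at the landmark where the hop began. Pass $j$ has at most $2^{j-1}\ell$ steps, so it contains an error with conditional probability at most $2^{j-k-2}\le1/4$. Given that recovery begins, the passes take at most $2\ell$ expected steps. They all fail with probability at most $2^{-k^2/2}$. By Lemma 1,
$$\mathbb EW\le\epsilon\ell\left(2\ell+O\bigl(2^{-k^2/2}(d-1)^r\bigr)\right)=o(1).$$
Now apply Lemma 2. ∎

#### 4.3.4 A Lower Bound of the Same Order

The construction has three parts. An *entrance* turns errors into a short secret that determines where the landmarks are. A *corridor* keeps the agent from going back to learn the secret. *Search trees* keep it from trying every possible secret.

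Let $r\ge C\lambda^2$, where $C$ is a large constant. In this subsection put
$$h=\lfloor r/6\rfloor,\quad\epsilon'=\epsilon/(d-1),\quad N=\lceil10h/\epsilon'\rceil,$$
$$K=\lceil\log_2(N+1)\rceil,\quad k=\lceil\log_{3/2}N\rceil,\quad T=\lfloor2^{h/2}\rfloor.$$
Both $K$ and $k$ are $O(\lambda+\ln h)$. For large $C$ we therefore have
$$K\le h/8,\qquad(\epsilon')^K(\epsilon'/2)^k\ge2^{-h/8}.\tag{3}$$

**Segments.** A *segment* is a row of four positions, with a *lamp* between the inner two. The lamp displays a bit. From an inner position, action 3 leads to the adjacent end. Actions 1 and 2 both cross the lamp, leaving it displaying 0 and 1, respectively. The reversing action is the one that restores the former display. Thus a crossing reveals the old display and conceals the new one.

**The corridor.** Join $2^k$ segments in a row, and number their endpoints $0,\dots,2^k$. At the two ends, action 1 leads inward. At endpoint $2^j$, for $j<k$, action 1 leads toward 0 and action 2 leads away from it. For $0<i<2^j$, these two actions point at $2^j+i$ in the directions opposite to those at $2^j-i$. This is the paperfolding pattern.

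Index the lamps, in order, by subsets of $\{1,\dots,k\}$ in reflected Gray code order. That is, the list for $k=0$ is $(\emptyset)$, and the list for $j+1$ is the list for $j$ followed by its reversal with $j+1$ added to each set. Lamp $s$ stores a bit $\alpha_s$ and displays
$$\sum_{s'\subseteq s}\alpha_{s'}\pmod2.$$
Crossing lamp $s$ sets its display by changing $\alpha_s$ alone.

**The search trees.** At each of the endpoints $1,\dots,2^k-1$, action 4 leads to the root of a complete binary tree of depth $h$ whose edges are segments. At a node, actions 1 and 2 lead down and action 3 leads up. All these trees share one vector $\nu$ of stored bits, with one bit for each edge of the binary tree. Each tree lamp displays its own bit.

A state consists of a position in the corridor or a search tree, the vectors $\alpha$ and $\nu$, and a secret $\sigma\in\{0,1\}^K$. The moves described so far leave $\sigma$ unchanged. A *gate* is a state at endpoint 0 with $\alpha=0$ and $\nu=0$.

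**The entrance.** Add a complete binary tree of depth $K$ with ordinary edges and root $A$. Again actions 1 and 2 lead down and action 3 leads up. Join its leaf $\sigma$ to the gate with secret $\sigma$, using action 4 at both ends.

All actions not yet assigned are self-transitions. The environment is the component of $A$. Its landmarks are $A$ and all states whose position is the search-tree leaf with address $(\sigma,f(\nu))$, where $f$ is a function into $\{0,1\}^{h-K}$ chosen below.

Lamps can be crossed without changing them, so the spacing is at most $6h\le r$. Some other landmark lies within $K+5+3h\le r$ of $A$.

We use the following observation repeatedly. Suppose that certain steps of an action sequence are each 1 or 2, and that changing any of them between 1 and 2 alters no observation. We call these steps *hidden*. All the resulting sequences produce the same commands. Conditional on this set of sequences, the hidden actions are therefore independent, and each takes either value with probability at least $\epsilon'$. Each has one of three distributions, according as its command was 1, 2, or neither.

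**Lemma 8** *There is a function $f$ with the following property. Whenever $N$ coordinates of $\nu$ are independent, each with one of these three distributions, and the other coordinates are fixed, $f(\nu)$ takes each value with probability at most $2^{K+1-h}$.*

**Proof.** Choose $f$ uniformly at random. Each distribution $\mu$ in question has $\sum_\nu\mu(\nu)^2\le(1-\epsilon')^N\le e^{-10h}$. By Hoeffding's inequality [Hoeffding, 1963], a given distribution and value violate the bound with probability at most $\exp(-2\cdot4^{-h}e^{10h})$. There are at most $2^h5^{2^{h+1}}$ such pairs, so some $f$ violates none. ∎

The agent cannot reach a landmark other than $A$ without first visiting endpoint 1. We may assume that it does so almost surely. From that moment, define the *free process* by running the agent for $T$ steps with the entrance removed and the landmarks made invisible. It agrees with the real process until a gate or a landmark is reached. Its observations do not depend on $\sigma$.

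**Lemma 9** *The free process visits no gate with probability at least $(\epsilon'/2)^k-Te^{-10h}$.*

**Proof.** Let $q_j$ be the probability that no gate is visited before the process reaches endpoint $2^j$ or ends. Then $q_0=1$. We first show that
$$q_{j+1}\ge\epsilon'(q_j-q_{j+1}).\tag{4}$$

Consider an action sequence that first visits a gate after reaching $2^j$ and before reaching $2^{j+1}$. Its last departure from $2^j$ before that visit uses action 1. The bits $\alpha_{s\cup\{j+1\}}$, for $s\subseteq\{1,\dots,j\}$, do not change between this departure and the gate. They are therefore zero at the departure. Cut the sequence at its next arrival at endpoint 0, and change the departing action to 2.

From then on, the new walk is the mirror image of the old one in $2^j$. At corresponding times, $\alpha_s+\alpha_{s\cup\{j+1\}}$ in the new walk equals $\alpha_s$ in the old. This holds at the departure. It makes corresponding lamps display the same bit, and so each crossing preserves it. Moves in the search trees are identical in the two walks.

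The observations therefore agree until the final arrival, and the new sequence has at least $\epsilon'$ times the probability of the cut sequence. Distinct cut sequences give distinct new sequences, since the changed step is the last departure from $2^j$. Each new sequence ends at its first visit to $2^{j+1}$ and visits no gate. The new sequences are thus disjoint events counted by $q_{j+1}$. This proves (4), and hence $q_k\ge(\epsilon'/2)^k$.

Now call a lamp *early* if it precedes all its proper supersets in the Gray code, and *late* if it follows them all. Let $e_j$ and $l_j$ count these lamps in the list for $j$. In the list for $j+1$, a set without $j+1$ is never late, and is early exactly if it was early before. The set $s\cup\{j+1\}$ is early exactly if $s$ was late, and late exactly if $s$ was early. Hence
$$e_0=l_0=1,\qquad e_{j+1}=e_j+l_j,\qquad l_{j+1}=e_j.$$
These are Fibonacci numbers, and $e_k\ge(3/2)^k\ge N$.

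Suppose that at a given time the agent is at endpoint 0, having visited $2^k$. Its last crossings of the corridor lamps occurred in order from the farthest to the nearest. After the last crossing of an early lamp $s$, it crossed no lamp whose display involves $\alpha_s$. The last crossings of the early lamps are therefore hidden, and each controls just its own stored bit.

Conditional on all the other actions, $\alpha=0$ has probability at most $(1-\epsilon')^N\le e^{-10h}$. A union bound over the $T$ times completes the proof. ∎

**Theorem 4** *There is a constant $C$ such that, for every $r\ge C\lambda^2$, some environment with spacing $r$ and uniform errors has two landmarks at distance at most $r$ between which every agent needs $2^{r/20}$ expected steps, even with reverse movement certainty.*

**Proof.** Consider a fixed time at which the free process is at a leaf and has crossed at least $N$ distinct tree lamps, counting shared lamps once. The last crossings of the first $N$ such lamps are hidden. Conditional on the other actions, the leaf is fixed, and Lemma 8 bounds the probability that the state is a landmark by $2^{K+1-h}$. Thus the probability of meeting a landmark after crossing $N$ distinct tree lamps is at most $T2^{K+1-h}$.

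Before crossing $N$ distinct tree lamps, the free process visits fewer than $N$ leaf addresses. Since $2^K>N$, some string $\sigma^*\in\{0,1\}^K$ is a prefix of none of them.

The last descents through each of the $K$ levels of the entrance are hidden, and they determine $\sigma$. Condition on all the other actions. This fixes $\sigma^*$, say as the least such string, and fixes whether the free process visits a gate. With conditional probability at least $(\epsilon')^K$, we have $\sigma=\sigma^*$. In that case none of the leaves visited in this initial period is a landmark.

By Lemma 9 and (3), the real agent meets neither a gate nor a landmark for $T$ steps with probability at least
$$(\epsilon')^K\left((\epsilon'/2)^k-Te^{-10h}\right)-T2^{K+1-h}\ \ge\ 2^{-h/8-1}.$$
Its expected time from $A$ to any other landmark is therefore at least $2^{3h/8-2}\ge2^{r/20}$. ∎

## 5 Discussion and Open Problems

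Theorems 1 and 2 locate the threshold without reverse movement certainty to within $O(\log(1/\epsilon))$. Theorems 3 and 4 locate the threshold with it only to within a constant factor. Theorem 4 is also weaker than Theorem 2 in a second respect: its slowdown is exponential in $r$, but does not grow with the distance.

Both lower bounds are asymptotic and use very large environments. They show what cannot be guaranteed from $r$, $d$ and $\epsilon$ alone, and they make no prediction about ordinary buildings. The following questions remain.

- With reverse movement certainty, what is the leading constant of the threshold? Is the slowdown above it unbounded for fixed $r$ and $\epsilon$?
- Does Theorem 2 hold for $d=3$?
- How much farther apart can landmarks be in planar environments?

## 6 Conclusions

Knowing a short path does not ensure that an agent with noisy movement can follow it quickly. In the worst case, the spacing of landmarks must be polylogarithmic in $1/\epsilon$, although errors occur only about once in $1/\epsilon$ steps. An agent that perceives only landmarks can tolerate a spacing of $(1+o(1))\log_{d-1}(1/\epsilon)\log_2\log(1/\epsilon)$. Reverse movement certainty raises this to $\Theta(\log^2(1/\epsilon))$. Below these limits, simple recovery procedures make travel asymptotically as fast as it would be without errors.
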